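# The Critical Number of Changes for Online Control of Unknown Time-Varying Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often an unknown linear system may change before sub-linear regret becomes impossible. The plant lies in an arbitrary compact family of stabilizable pairs and changes $\Gamma=T^d$ times in $T$ steps. Costs are convex and disturbances are adversarial. We assume no open-loop stability, no given stabilizing gain and no dwell time. A zero-sum game assigns to the family an exponent $p^\star\in[0,1]\cup\{\infty\}$. Outside a degenerate boundary case, the minimax high-probability dynamic regret with state, cost and disturbance feedback is $\sqrt{\Gamma T}+\Gamma^{2/p^\star}$, up to a factor $T^{o(1)}$. The critical value of $d$ is therefore $\min\{1,p^\star/2\}$. It can be $1$ or any number in $[0,1/2]$, but nothing in between. Randomization is essential: there are families for which it raises the tolerable number of changes from at most logarithmic to polynomial. One controller attains the minimax rate without knowing the family. It also reaches the critical exponent without disturbance feedback and without knowing $\Gamma$.

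## I. Introduction

Online control evaluates a controller by its regret, the excess of its cost over that of the best policy in hindsight. For time-invariant linear systems with convex costs and adversarial disturbances, sub-linear regret is attainable when the system is known [3], when it is unknown [4], [5], and even when no stabilizing gain is given [6]. In the last case the controller pays a large price for stabilization, but pays it only once.

Control theory has studied the opposite extreme, where the plant changes at every step. Hu, Shen and Lee [7] use extremal norms to study the best growth rate that deterministic feedback can guarantee under adversarial switching. Ranade and Sahai [8] determine which moments of a scalar system can be stabilized when its input gain is i.i.d. with a known law. These works have no budget of changes and no regret objective.

Between the extremes lie systems that change $\Gamma$ times. Minasyan et al. [2] bound regret in terms of the variability of the system. Muthirayan, Du, Shen and Khargonekar [1] ask which systems, information structures and costs permit sub-linear regret for every sub-linear $\Gamma$. Using change point detection and disturbance feedback, they obtain $\widetilde{\mathcal O}(\Gamma^{1/5}T^{4/5})$ with high probability, for matched disturbances or linear costs. Both papers assume that the time-varying system is stable or already stabilized. Luo, Gupta and Kolar [9] obtain $\widetilde{\mathcal O}(\sqrt{\Gamma T})$ for a fixed quadratic cost and stochastic noise, given gains that stabilize the changing plant. Madhusudanarao and Singh [10] obtain logarithmic regret for minimum-variance control when the changes are well separated. These assumptions exclude the main danger of a change, which is that it destabilizes the loop and the next one arrives before the controller has recovered. We therefore ask: *how many changes can a given family of plants tolerate, and at what regret?*

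**Contribution**: We answer this question for fully observed systems. We define the best growth rate $r(p)$ of the $p$th moment of the state under randomized feedback and arbitrary switching, and let $p^\star$ be the point where $r$ crosses one.

- Sub-linear regret is possible for all $\Gamma=T^d$, $d<1$, if and only if $r(1)<1$. Otherwise it already fails at $\Gamma=\sqrt T$. This holds for every compact family of stabilizable pairs.
- Unless $r$ equals one on a whole interval, the minimax regret is $\sqrt{\Gamma T}+\Gamma^{2/p^\star}$ up to $T^{o(1)}$.
- If $r(1)>1$, every deterministic controller has regret exponential in $\Gamma$, and every controller has exponential expected regret. Yet the high-probability regret is polynomial whenever $p^\star>0$.

The mechanism is as follows. After an upset, a randomized controller can gamble on the plant until the state is small again. The resulting excursion has a power-law tail, as in Kesten's theory of random recursions [11]. The largest of $\Gamma$ excursions has size about $\Gamma^{1/p^\star}$. We show that change point detection limits the number of excursions to $\widetilde{\mathcal O}(\Gamma)$, and that no controller can avoid one of this size.

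*Notation*: $\|\cdot\|$ is the Euclidean or operator norm. Intervals of times or rounds are intervals of integers. $\widetilde{\mathcal O}$ hides constants and powers of $\log T$.

## II. Problem Formulation

The system is

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0, \tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Write $\theta_t=[A_t,B_t]$ and $z_t=(x_t,u_t)$, and put $w_t=0$ for $t\notin[1,T]$.

Fix $\kappa\ge1$ and $0<\gamma<1$. A gain $K$ is *admissible* for $\theta=[A,B]$ if $\|K\|\le\kappa$ and $\|(A+BK)^i\|\le\kappa(1-\gamma)^i$ for all $i\ge0$. Let $\overline\Theta$ be the compact set of plants with $\|\theta\|\le\kappa$ that have an admissible gain. Every compact family of stabilizable pairs lies in such a set.

**Assumption 1 (System).** Each $\theta_t$ lies in a compact set $\Theta\subseteq\overline\Theta$. The plant changes at most $\Gamma$ times, where $1\le\Gamma<T$. Also $\|w_t\|\le1$.

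**Assumption 2 (Cost Functions).** Each $c_t$ is convex, and $|c_t(z)-c_t(z')|\le\max\{1,\|z\|,\|z'\|\}\,\|z-z'\|$.

The controller may randomize. It sees $x_t$, applies $u_t$, and then sees the function $c_t$. With *disturbance feedback*, as in [1], it then also sees $w_t$.

The adversary draws all costs and disturbances before play. It may choose $\theta_t$ using $x_1,\dots,x_t$ and $u_1,\dots,u_{t-1}$, but not $u_t$. It is *oblivious* if it also draws the plants before play.

The comparator is a switching Disturbance Action Control (DAC) policy with state feedback. It splits $[1,T]$ into at most $\Gamma+1$ intervals on which the plant is constant. Let $h=\lceil\kappa\log T\rceil$. On each interval the comparator picks an initial state of norm at most $h^2$ and runs

$$u_t=Kx_t+\sum_{i=1}^hD^{[i]}w_{t-i},\qquad K\text{ admissible},\quad\|D^{[i]}\|\le\kappa.$$

If $z^\star_t$ is the best such trajectory in hindsight, the regret is

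$$R_T=\sum_{t=1}^T\big(c_t(z_t)-c_t(z^\star_t)\big).$$

The *minimax regret* $R^\star(T,\Gamma)$ is the infimum of those $R$ for which some controller ensures $\mathbb P(R_T>R)\le1/2$ against every adversary. This controller may know $\Theta$ and $\Gamma$ and has disturbance feedback. Any fixed probability in $(0,1)$ in place of $1/2$ gives the same results.

*Remark 1 (Comparator).* Free initial states keep the benchmark meaningful when even a controller that sees $\theta_t$ cannot stabilize the switching. For large $T$, the class contains every ordinary switching DAC policy of the above form whose closed loop is uniformly exponentially stable. Our lower bounds also hold without free initial states whenever a gain schedule $K(\theta_t)$ achieves such stability.

**Definition 1 (Growth Rate).** For $0<p\le1$, let $V_0(x)=\|x\|^p$ and $V_{k+1}=\mathcal SV_k$, where

$$\mathcal SV(x)=\inf_\mu\ \max_{[A,B]\in\Theta}\int V(Ax+Bu)\,\mu(du). \tag{2}$$

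The infimum is over compactly supported probability measures on $\mathbb R^m$. Set

$$r(p)=\lim_{k\to\infty}\Big(\max_{\|x\|=1}V_k(x)\Big)^{1/(pk)}.$$

The limit exists and is nondecreasing in $p$ (Lemma 1). For $p=1$ the functions $V_k$ are convex, so point masses suffice in (2). Thus $r(1)$ is the deterministic stabilizing rate studied in [7].

**Definition 2 (Critical Exponent).** Let $p^\star=\infty$ if $r(1)<1$. Otherwise let $p^\star=\sup\{p\in(0,1]:r(p)<1\}$, with $\sup\emptyset=0$. Put $d^\star=\min\{1,p^\star/2\}$. The family is *regular* if $r(p)=1$ for at most one $p$.

*Remark 2 (Regularity).* Replacing each $A$ by $sA$, $s>0$, multiplies $r$ by $s$. Since $r$ is monotone, the scaled family is regular for all but countably many $s$. Some such condition is needed for an exact rate. If $B=0$ and $A\in\{e_1e_2^\top,e_2e_1^\top\}$, then $r\equiv1$ and $p^\star=0$, although the norm of the state never exceeds $\Gamma+2$.

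## III. Online Learning Control Algorithm

The controller knows $\overline\Theta$ and $T$, but not $\Theta$. It works in rounds. In each round it probes the plant, tests for a change, regulates, and recovers if the state has become large.

Let $\ell=\lceil\log^2T\rceil$. Let $\sigma=0$ with disturbance feedback and $\sigma=1$ without it, and put $\beta=\sigma\ell^5$.

**Online Estimation**: A stabilizable plant need not be identifiable, so we estimate only

$$g(\theta)=[B,AB,\dots,A^nB].$$

A *probe* starting at time $t$ returns an estimate $\widetilde g$ as follows.

- If $\sigma=0$, apply $H=2n+m+1$ independent inputs, uniform on the unit ball. Return $g(\theta')$ for any $\theta'\in\overline\Theta$ consistent with these transitions, or zero if there is none.
- If $\sigma=1$, apply a uniform $\xi\in\{\pm1\}^m$ followed by $n$ zero inputs. Return $[x_{t+1}\xi^\top,\dots,x_{t+n+1}\xi^\top]$. This is a correlation estimate of the kind used in [4].

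**Change Point Detection**: A *window* is an interval of rounds. As in switching bandits [12], we test all windows since the last alarm. Let $a$ be the first round after that alarm. After the probe of round $j$, form

$$\Theta_j=\Big\{\theta\in\overline\Theta:\ \Big\|\sum_{i\in\mathcal W}\big(\widetilde g_i-g(\theta)\big)\Big\|\le\beta\sqrt{|\mathcal W|}\ \text{ for all windows }\mathcal W\subseteq[a,j]\Big\}. \tag{3}$$

An alarm is raised when $\Theta_j$ is empty.

**Online Optimization**: Regulation uses the disturbance response parametrization of [5]. Given a model $\widehat\theta$ with admissible gain $\widehat K$, put $\widehat G^{[i]}=(\widehat A+\widehat B\widehat K)^{i-1}\widehat B$. Let

$$\mathcal M=\{(M^{[0]},\dots,M^{[\ell-1]}):\|M^{[i]}\|\le\ell\},$$

and let $\mathrm{clip}$ denote projection onto the ball of radius $\ell$. The input is given by

$$\hat s_t=\mathrm{clip}\Big(x_t-\sum_{i=1}^\ell\widehat G^{[i]}v_{t-i}\Big),\quad v_t(M)=\sum_{i=0}^{\ell-1}M^{[i]}\hat s_{t-i},\quad v_t=v_t(M_t),\quad u_t=\widehat Kx_t+v_t. \tag{4}$$

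Here $\hat s$ and $v$ are taken to be zero before the current regulation phase. Define

$$x_t(M)=\hat s_t+\sum_{i=1}^\ell\widehat G^{[i]}v_{t-i}(M),\qquad f_t(M)=c_t\big(x_t(M),\ \widehat Kx_t(M)+v_t(M)\big).$$

With $\nabla$ denoting a subgradient, the update is

$$M_{t+1}=\mathrm{Proj}_{\mathcal M}\big(M_t-\eta\nabla f_t(M_t)\big). \tag{5}$$

Outside regulation, $M_t$ is held fixed.

**Recovery**: A *rule* is a finite list of rational points of $\mathbb R^n$, each carrying a law on $\mathbb R^m$ with finitely many rational atoms and rational weights. At $x\ne0$, the rule finds the listed point nearest to $x/\|x\|$, draws $\xi$ from its law, and applies $u=\|x\|\xi$. At $x=0$ it applies zero. A *routine* is a finite sequence of rules, executed one per time step.

There are countably many routines. Enumerate them, with repetitions, so that routine $i$ has length at most $i$ and atoms of norm at most $i$. The controller cycles through the first $q$ routines, where $q$ is the largest integer with $q^{q^3}\le\ell$. It leaves a routine when a running total of squared state norms has grown by a factor $q$. Searching a dense list of controllers is an idea of Mårtensson [13].

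> **Algorithm 1: Online Learning Control with Randomized Recovery**
>
> **Input:** an integer $N\in[1,T]$ and a step size $1/T\le\eta\le1$.
>
> Choose any $\widehat\theta\in\overline\Theta$. Set $M_1=0$, $a=1$ and $Z=Z_{\rm ref}=\ell^{12}$. Activate routine 1.
>
> **For** rounds $j=1,2,\dots$:
>
> 1. *Probe* to obtain $\widetilde g_j$.
> 2. *Detect.* If $\Theta_j=\emptyset$, raise an alarm and set $a=j+1$. Otherwise, if $j-a+1\in\{1,2,4,\dots\}$, choose a new model $\widehat\theta\in\Theta_j$.
> 3. *Regulate* by (4) and (5) for $N\ell$ steps, stopping early if $\|x_t\|>\ell^5$.
> 4. *Recover.* While $\|x_t\|>\ell^4$:
>    - Add $\|x_t\|^2$ to $Z$.
>    - If $Z>qZ_{\rm ref}$, activate the next routine in cyclic order and set $Z_{\rm ref}=Z$.
>    - Run the active routine once.

**Main Result**: The first theorem bounds the regret of Algorithm 1.

**Theorem 1 (Upper Bound).** *Suppose $r(p)<1$ for some $p\in(0,1]$. Put $\Phi=\Gamma$ if $p=1$, and $\Phi=\Gamma^{2/p}$ otherwise. With probability tending to one as $T\to\infty$, uniformly over $\Gamma,N,\eta$ and the adversary,*

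$$R_T\le\widetilde{\mathcal O}\Big(\frac TN+\Gamma N+\sigma\sqrt{\Gamma TN}+\frac\Gamma\eta+\eta T+\Phi\Big). \tag{6}$$

*In particular, take $\eta=\sqrt{\Gamma/T}$.*

- *With disturbance feedback and $N=\lceil(T/\Gamma)^{1/2}\rceil$, the regret is $\widetilde{\mathcal O}(\sqrt{\Gamma T}+\Phi)$.*
- *Without it and with $N=\lceil(T/\Gamma)^{1/3}\rceil$, the regret is $\widetilde{\mathcal O}(\Gamma^{1/3}T^{2/3}+\Phi)$.*

The second theorem applies to every controller, including those that know $\Theta$ and $\Gamma$ and have disturbance feedback.

**Theorem 2 (Lower Bound).** *Fix $\Theta$, $p\in(0,1]$ and $\delta\in(0,1)$. There are $c>0$ and $\Gamma_0$ such that, for $\Gamma_0\le\Gamma<T$ and every controller, each bound in (i)–(iv) is forced by some adversary with probability at least $1-\delta$.*

*(i) $R_T\ge c\sqrt{\Gamma T}$.*

*(ii) If $r(1)\ge1$, then $R_T\ge c\Gamma^2$.*

*(iii) If $r(p)>1$, then $R_T\ge c\Gamma^{2/p}$.*

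*(iv) If $r(0+)>1$, then $R_T\ge e^{c\Gamma}$.*

*(v) If $r(1)>1$, some adversary forces $\mathbb ER_T\ge c\,r(1)^{2\Gamma}$. A deterministic controller therefore incurs this regret on some fixed sequence.*

*The adversaries in (i), (ii) and (v) are oblivious. For $n=1$, all five are.*

The proofs are in Appendices B and C.

**Corollary 1 (Critical Number of Changes).** *Let $\Gamma=\lceil T^d\rceil$ with $0<d<1$.*

*(a) For every $\Theta$, the following are equivalent: $R^\star=o(T)$ for all $d<1$; $R^\star=o(T)$ for $d=1/2$; and $r(1)<1$.*

*(b) For every regular $\Theta$,*

$$\lim_{T\to\infty}\frac{\log R^\star(T,\Gamma)}{\log T}=\max\Big\{\frac{1+d}2,\ \frac{2d}{p^\star}\Big\},$$

*where $1/0=\infty$. Thus sub-linear regret is possible for $d<d^\star$ and impossible for $d>d^\star$.*

*(c) Run Algorithm 1 without disturbance feedback and with $N=1/\eta=\lceil e^{\sqrt{\log T}}\rceil$. For every $\Theta$ and every $d<d^\star$, its regret is at most $o(T)$ with probability tending to one.*

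*Proof*: Part (a) follows from Theorem 1 with $p=1$ and Theorem 2(ii).

For (b), the case $p^\star=\infty$ follows from Theorem 1 and Theorem 2(i). If $0<p^\star\le1$, let $p\uparrow p^\star$ in Theorem 1 to get the upper bound. If $p^\star=1$, Theorem 2(i) and (ii) match it. If $p^\star<1$, regularity and monotonicity give $r(p)>1$ for all $p\in(p^\star,1]$. Then use Theorem 2(i), and let $p\downarrow p^\star$ in Theorem 2(iii).

Part (c) follows from (6), since this $N$ is $T^{o(1)}$ and exceeds every power of $\log T$. $\blacksquare$

*Remark 3 (Stable Sequences).* The hypothesis $r(p)<1$ is used only to find a routine that contracts large states. If the products of the $A_t$ decay uniformly and exponentially, a long run of zero inputs is such a routine, and (6) holds with $\Phi=\Gamma$. For fully observed stable systems, this gives $\sqrt{\Gamma T}$ in place of the rate $\Gamma^{1/5}T^{4/5}$ of [1], with general convex costs and no matching condition. Unlike [1], we do not treat noisy outputs.

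*Remark 4 (Known Family).* Algorithm 1 is not designed for computational efficiency, and its search over routines takes effect only at very large horizons. If $\Theta$ is known, one can use the routine of Lemma 6 alone. The moment estimate in Lemma 7 then gives (6) with $\Phi=(\Gamma/\delta)^{2/p}$, with probability at least $1-\delta-1/T$.

## IV. Examples

In each example a deadbeat gain exists for every plant, so the lower bounds need no free initial states.

**Unknown actuator sign:** Let $x_{t+1}=ax_t\pm u_t+w_t$ with $a>0$. For every $u$,

$$|a+u|^p+|a-u|^p\ge(2a)^p.$$

Choosing $u=\pm a$ by a fair coin attains equality. Hence $r(p)=2^{1-1/p}a$. For $a<1$ we have $d^\star=1$, and for $a\ge1$,

$$d^\star=\frac1{2\log_2(2a)}.$$

Every value in $(0,1/2]$ occurs. For $a=2$, the minimax regret is $\sqrt{\Gamma T}+\Gamma^4$ up to $T^{o(1)}$, while every deterministic controller incurs $\Omega(4^\Gamma)$.

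**Unknown pole:** Let $x_{t+1}=a_tx_t+u_t+w_t$ with $|a_t|\le L$. We use the classical identity [14]

$$\int_{-1}^1|a-y|^p(1-y^2)^{-(1+p)/2}\,dy=\frac{\pi}{\cos(\pi p/2)},\qquad|a|\le1,\quad0<p<1.$$

The integral is larger when $|a|>1$. After normalization and scaling, this density is therefore optimal for both players in (2). With $\mathrm B$ denoting the beta function,

$$r(p)^p=L^p\,\frac{\mathrm B\big(\frac{1+p}2,\frac{1-p}2\big)}{\mathrm B\big(\frac12,\frac{1-p}2\big)}.$$

The function $r$ is analytic and monotone on $(0,1)$, with $r(0+)=L/2$ and $r(1-)=r(1)=L$. So it is strictly increasing, and the family is regular.

| Range of $L$ | Critical exponent $d^\star$ |
|---|---|
| $L<1$ | $1$ |
| $1\le L<2$ | the root of $r(2d)=1$, falling from $1/2$ to $0$ |
| $L\ge2$ | $0$ |

The value $L=1$ is the familiar worst-case limit for a time-varying pole (see, e.g., [15]). The second threshold, $L=2$, is where the logarithmic capacity of the real interval $[-L,L]$ reaches one.

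**Finitely many fault modes:** Let $\Theta$ be finite, with every $B$ of full row rank. Guess the plant uniformly and apply its deadbeat gain. This gives $V_1\le(1-1/|\Theta|)b^pV_0$ for a constant $b$, so $p^\star>0$. Every such family tolerates polynomially many changes, however unstable its members are.

## V. Conclusion

For fully observed linear systems, the number of changes compatible with sub-linear regret is governed by the moments that randomized feedback can stabilize under arbitrary switching. Three questions remain open: the exact rates for non-regular families, the exact exponent against oblivious adversaries when $n\ge2$ and $p^\star<1$, and the extension to noisy outputs.

## Appendix A: Properties of the Growth Rate

Let $\mathcal C_p$ be the cone of functions $V:\mathbb R^n\to[0,\infty)$ with $V(sx)=|s|^pV(x)$ and $V(x+y)\le V(x)+V(y)$. Expanding $x$ in a basis shows that $\|V\|_\circ:=\sup_{\|x\|=1}V(x)$ is finite. Moreover,

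$$|V(x)-V(y)|\le\|V\|_\circ\|x-y\|^p. \tag{7}$$

The last part of the next lemma is an analogue, for $p\le1$ and randomized inputs, of the extremal norms used for switched systems [7].

**Lemma 1.** *The operator $\mathcal S$ maps $\mathcal C_p$ into itself. The limit $r(p)$ exists and is nondecreasing in $p$. If $\rho=r(p)^p>0$, there is $W\in\mathcal C_p$ with $\|W\|_\circ=1$ and $\mathcal SW\ge\rho W$.*

*Proof*: Scaling $\mu$ shows that $\mathcal SV$ is homogeneous. Convolving a law for $x$ with a law for $y$ shows that it is subadditive.

The operator $\mathcal S$ is monotone and commutes with multiplication by nonnegative constants. Hence $\|V_{k+j}\|_\circ\le\|V_k\|_\circ\|V_j\|_\circ$, and the limit exists. For $p<p'$, induction and Jensen's inequality give $V_k^{(p)}\le(V_k^{(p')})^{p/p'}$. Hence $r(p)\le r(p')$.

Put $\mathcal T=\mathcal S/\rho$, $U_0=0$ and $U_{k+1}=V_0+\mathcal TU_k$. This sequence is nondecreasing. Suppose that $\|U_k\|_\circ\le b$ for all $k$, with $b>1$. Then

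$$\mathcal TU_k=U_{k+1}-V_0\le(1-1/b)U_{k+1}.$$

Iterating gives $\rho^{-k}V_k=\mathcal T^kU_1\le(1-1/b)^kU_{k+1}$, which contradicts the definition of $\rho$. So $\|U_k\|_\circ\to\infty$.

By (7) and the Arzelà–Ascoli theorem, a subsequence of $U_k/\|U_k\|_\circ$ converges locally uniformly to some $W\in\mathcal C_p$ with $\|W\|_\circ=1$. For each fixed $x$ and $\mu$,

$$U_k(x)\le U_{k+1}(x)\le V_0(x)+\rho^{-1}\max_{\theta\in\Theta}\int U_k(Ax+Bu)\,\mu(du).$$

Divide by $\|U_k\|_\circ$, pass to the limit, and take the infimum over $\mu$. $\square$

## Appendix B: Proof of Theorem 1

Throughout, $T$ is large and $C$ denotes constants depending only on $n,m,\kappa,\gamma$. We normalize $c_t(0)=0$. If necessary, we complete the last probe and regulation phase beyond time $T$, with a frozen plant and zero costs.

Each round starts with $\|x_t\|\le\ell^4$, so states during a probe have norm at most $C\ell^4$. During regulation, $\|v_t\|\le\ell^3$. Hence $\|z_t\|\le C\ell^5$ outside recovery, and every recovery phase starts with $\|x_t\|\le\ell^6$.

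The comparator satisfies $\|z_t^\star\|\le Ch^2$. Each $f_t$ is convex. Its values and subgradients on $\mathcal M$ are $\widetilde{\mathcal O}(1)$, and so is the diameter of $\mathcal M$.

We first show that estimating $g$ is enough.

**Lemma 2.** *There is $\epsilon_0>0$, depending only on $n,m,\kappa,\gamma$, with the following property. Let $\theta,\widehat\theta\in\overline\Theta$ satisfy $\epsilon:=\|g(\theta)-g(\widehat\theta)\|\le\epsilon_0$, and let $\widehat K$ be admissible for $\widehat\theta$. Put $F=A+B\widehat K$, $\widehat F=\widehat A+\widehat B\widehat K$ and $\alpha=1-\gamma/3$. Then, for all $i\ge0$,*

$$\|F^i\|\le C\alpha^i,\qquad\|F^iB-\widehat F^i\widehat B\|\le C\epsilon\alpha^i.$$

*Proof*: We have $\|B-\widehat B\|\le\epsilon$ and

$$(A-\widehat A)A^kB=(A^{k+1}B-\widehat A^{k+1}\widehat B)-\widehat A(A^kB-\widehat A^k\widehat B).$$

Therefore

$$\|(F-\widehat F)A^kB\|\le C\epsilon\qquad(0\le k<n). \tag{8}$$

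Let $\mathcal X$ be the reachable subspace of $\theta$, which is $F$-invariant. If $\epsilon=0$, then $F=\widehat F$ on $\mathcal X$. The map induced by $F$ on $\mathbb R^n/\mathcal X$ does not depend on the gain, and $\theta$ has an admissible gain. So $F$ has spectral radius at most $1-\gamma$ when $\epsilon=0$.

The triples $(\theta,\widehat\theta,\widehat K)$ form a compact set. By continuity, the spectral radius is at most $1-2\gamma/3$ whenever $\epsilon\le\epsilon_0$, for a suitable $\epsilon_0$.

Both resolvents are then bounded by $C$ on the circle $|\zeta|=\alpha$. By the Cayley–Hamilton theorem, $(\zeta-F)^{-1}$ is a polynomial in $F$ of degree below $n$ with bounded coefficients. Expanding the powers of $F$ gives

$$(\zeta-F)^{-1}B=\sum_{k<n}A^kBQ_k(\zeta),\qquad\|Q_k(\zeta)\|\le C.$$

By (8), the matrix

$$(\zeta-F)^{-1}B-(\zeta-\widehat F)^{-1}\widehat B=(\zeta-\widehat F)^{-1}\big[(F-\widehat F)(\zeta-F)^{-1}B+B-\widehat B\big]$$

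has norm at most $C\epsilon$ on the circle. Cauchy's formula gives both claims. $\square$

Call a window *quiet* if the plant is constant from the start of its first probe to the end of its last regulation phase.

**Lemma 3.** *On an event $\mathcal E$ of probability at least $1-1/T$, every quiet window $\mathcal W$ with plant $\theta$ satisfies*

$$\Big\|\sum_{j\in\mathcal W}\big(\widetilde g_j-g(\theta)\big)\Big\|\le\beta\sqrt{|\mathcal W|}.$$

*Proof*: Condition on all costs and disturbances, on the history before round $j$, and on the plant $\theta_{(j)}$ at its first step. Let $g_j^\circ$ be the result that the probe would return if the plant stayed at $\theta_{(j)}$. In a quiet window, $\widetilde g_j=g_j^\circ$.

*Case $\sigma=1$.* With the plant frozen, $x_{t+k+1}$ equals $A^kB\xi$ plus a term that does not depend on $\xi$. So the $g_j^\circ-g(\theta_{(j)})$ are martingale differences of norm at most $C\ell^4$. Apply Azuma's inequality to each entry and take a union bound over at most $T^2$ windows. The failure probability is at most $CT^2e^{-\ell^2/C}\le1/T$.

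*Case $\sigma=0$.* Call a row vector $\phi=(\phi_x,\phi_u)$ *visible* if one of $\phi_u,\phi_xB,\dots,\phi_xA^{n-1}B$ is nonzero. For such $\phi$, consider the affine map from the $H$ inputs to the $H$ numbers $\phi z_t$. Its linear part is a convolution whose first nonzero lag is at most $n$. Its rank is thus at least $H-n=n+m+1$.

Consider the pairs of a visible $\phi$ and an input sequence for which all $\phi z_t$ vanish. They form a semialgebraic set of dimension at most

$$(n+m)+mH-(n+m+1)<mH.$$

Its projection onto the inputs has measure zero. Almost surely, then, no row of $\theta'-\theta_{(j)}$ is visible for any consistent $\theta'$. This means that $B'=B$ and $(A'-A)A^kB=0$ for $k<n$. Hence $g_j^\circ=g(\theta_{(j)})$. $\square$

For a quiet round $j$, let $\epsilon_j=\|g(\theta_{(j)})-g(\widehat\theta)\|$, where $\widehat\theta$ is the model used for regulation. The round is *good* if it is quiet, has no alarm, and satisfies $\epsilon_j\le\epsilon_0$.

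**Lemma 4.** *On $\mathcal E$, the model is updated $\widetilde{\mathcal O}(\Gamma)$ times, and $\sum_{j\text{ good}}\epsilon_j^2\le\sigma\widetilde{\mathcal O}(\Gamma)$. At most $J$ rounds are not good, where $J=\widetilde{\mathcal O}(\Gamma)$ is a deterministic positive integer.*

*Proof*: By Lemma 3, an alarm in round $j$ implies that $[a,j]$ is not quiet. These windows are disjoint, so there are at most $\Gamma$ alarms. Hence there are at most $(\Gamma+1)(1+\log_2T)$ updates.

Discard the at most $2\Gamma$ rounds that have an alarm or are not quiet. Cut the remaining runs of rounds at each change of plant and before each update. This leaves $\widetilde{\mathcal O}(\Gamma)$ quiet windows, each with a single model.

Take one such window $\mathcal W$, with plant $\theta$ and last round $j$. Its model $\widehat\theta$ was chosen in some round $i\in[a,j]$. Put $k=i-a+1$. The doubling schedule gives $|\mathcal W|\le k$.

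Pick $\theta'\in\Theta_j\subseteq\Theta_i$. Condition (3) on $[a,i]$ gives $\|g(\theta')-g(\widehat\theta)\|\le2\beta/\sqrt k$. Condition (3) on $\mathcal W$ and Lemma 3 give $\|g(\theta')-g(\theta)\|\le2\beta/\sqrt{|\mathcal W|}$. Therefore

$$|\mathcal W|\,\|g(\theta)-g(\widehat\theta)\|^2\le16\beta^2.$$

In particular, $\mathcal W$ has at most $16\beta^2/\epsilon_0^2$ rounds that are not good. Summing over the windows proves the lemma. $\square$

**Lemma 5.** *On $\mathcal E$, good rounds need no recovery. The steps outside recovery contribute at most*

$$\widetilde{\mathcal O}\big(T/N+\Gamma N+\sigma\sqrt{\Gamma TN}+\Gamma/\eta+\eta T\big)$$

*to the regret.*

*Proof*: Consider a good round $j$ whose regulation starts at $t_0$. With $F=A+B\widehat K$,

$$x_t=F^{t-t_0}x_{t_0}+\sum_{i=1}^{t-t_0}F^{i-1}(Bv_{t-i}+w_{t-i}). \tag{9}$$

Lemma 2 gives $\|x_t\|\le C\alpha^{t-t_0}\ell^4+C\ell^3$. So regulation runs for all $N\ell$ steps and ends with $\|x_t\|\le\ell^4$. In particular, there are at most $T/N+1$ good rounds.

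*The controller's cost.* Write $\approx$ for equality up to $\widetilde{\mathcal O}(\epsilon_j+\eta)$. Tails of order $\alpha^{\ell-h}$ are absorbed, because $\eta\ge1/T$. Put

$$G^{[i]}=F^{i-1}B,\qquad s_t=\sum_{i\ge1}F^{i-1}w_{t-i}.$$

Then $\|s_t\|\le C$ and $w_t=s_{t+1}-Fs_t$.

For $t\ge t_0+\ell$, equation (9) gives $x_t\approx s_t+\sum_{i=1}^\ell G^{[i]}v_{t-i}$. Clipping is nonexpansive and fixes $s_t$, so Lemma 2 gives $\hat s_t\approx s_t$. Also $M_{t-i}\approx M_t$ for $i\le\ell$. Hence $x_t(M_t)\approx x_t$, and

$$f_t(M_t)\approx c_t(z_t). \tag{10}$$

*The comparator's cost.* Take the comparator's policy on the interval containing $t$. Let $(\bar x,\bar u)$ be its trajectory when run from rest at time 1, with the plant frozen at that interval's value. Then $z_t^\star\approx(\bar x_t,\bar u_t)$ once $t$ is at least $\ell$ steps into the interval. Moreover,

$$\bar v_t:=\bar u_t-\widehat K\bar x_t=\sum_{i\ge1}\Psi^{[i]}w_{t-i},\qquad\|\Psi^{[i]}\|\le C(1-\gamma)^{\max\{i-h,0\}}.$$

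Substitute $w_t=s_{t+1}-Fs_t$ and put $\Psi^{[0]}=0$. This gives

$$\bar v_t=\sum_{i\ge0}\big(\Psi^{[i+1]}-\Psi^{[i]}F\big)s_{t-i},\qquad\bar x_t=s_t+\sum_{i\ge1}G^{[i]}\bar v_{t-i}.$$

Let $M_t^\star$ consist of the coefficients $\Psi^{[i+1]}-\Psi^{[i]}F$ for $0\le i<\ell$. This formula defines an element of $\mathcal M$ at every regulation step, even in rounds that are not good. It depends only on the comparator's interval and on the model, so it changes $\widetilde{\mathcal O}(\Gamma)$ times.

Call a regulation step *settled* if its round is good, $t\ge t_0+3\ell$, and $t$ is at least $\ell$ steps into the comparator's interval. At such a step, $\hat s_{t'}\approx s_{t'}$ for every index $t'$ that enters $f_t$. Therefore

$$f_t(M_t^\star)\approx c_t(z_t^\star). \tag{11}$$

*Summation.* Projected subgradient descent [16] satisfies, for every $M\in\mathcal M$,

$$f_t(M_t)-f_t(M)\le\frac{\|M_t-M\|_F^2-\|M_{t+1}-M\|_F^2}{2\eta}+\frac\eta2\|\nabla f_t(M_t)\|_F^2,$$

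where $\|\cdot\|_F$ is the Frobenius norm. Telescope over the stretches on which $M_t^\star$ is constant. The sum of $f_t(M_t)-f_t(M_t^\star)$ over all regulation steps is then at most $\widetilde{\mathcal O}(\Gamma/\eta+\eta T)$.

Outside recovery, only $\widetilde{\mathcal O}(T/N+\Gamma N)$ steps are not settled. Each changes this sum, and the regret, by $\widetilde{\mathcal O}(1)$.

By Lemma 4 and the Cauchy–Schwarz inequality, the errors in (10) and (11) add up to

$$\widetilde{\mathcal O}\Big(\eta T+N\sum_{j\text{ good}}\epsilon_j\Big)\le\widetilde{\mathcal O}\big(\eta T+\sigma\sqrt{\Gamma TN}\big).\qquad\square$$

It remains to bound the cost of at most $J$ recovery phases.

**Lemma 6.** *If $r(p)<1$, there are a routine and a constant $C_\Theta$ with the following property. From any state with $\|x\|\ge C_\Theta$, and against any adversary, the final state $x'$ of the routine satisfies $\mathbb E\|x'\|^p\le\|x\|^p/2$. If $p=1$, the routine can be chosen so that $\|x'\|\le\|x\|/2$ surely.*

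*Proof*: For any $V\in\mathcal C_p$ and $\varepsilon>0$, there is a rule with

$$\max_{\theta\in\Theta}\mathbb EV(Ax+Bu)\le\mathcal SV(x)+\varepsilon\|x\|^p\qquad\text{for all }x. \tag{12}$$

Indeed, by (7), both $\mathcal SV$ and $x\mapsto\max_\theta\int V(Ax+Bu)\,\mu(du)$ are Hölder continuous, uniformly in $\mu$. So it suffices to take nearly optimal laws at rational points that approximate the unit sphere finely, and to approximate these laws by finite rational ones.

We claim that for every $k$ and $\varepsilon>0$, there are a routine of length $k$ and a constant $C'$ with

$$\mathbb E\|x'\|^p\le V_k(x)+\varepsilon\|x\|^p+C'.$$

This is trivial for $k=0$. For $k\ge1$, start with the rule (12) for $V_{k-1}$ and $\varepsilon/2$. The next state $x^+$ satisfies $\|x^+\|\le b\|x\|+1$ for some $b\ge1$. The plant is chosen without seeing the input, so subadditivity gives

$$\mathbb EV_{k-1}(x^+)\le V_k(x)+\tfrac\varepsilon2\|x\|^p+\|V_{k-1}\|_\circ.$$

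Continue with the routine for $k-1$ and $\varepsilon/(2b^p)$. This proves the claim.

Now take $\varepsilon=1/8$ and $k$ with $\|V_k\|_\circ\le1/8$. For $p=1$, convexity allows point masses in every rule, so the bound holds along every sequence of plants and disturbances. $\square$

**Lemma 7.** *With probability tending to one, the first $J$ recovery phases contribute at most $\widetilde{\mathcal O}(\Phi)$ to the regret.*

*Proof*: Put $b=(\kappa(q+2))^{q+1}$. In a run started at $\|x\|\ge1$, all $\|z_t\|$ and the norm of the final state are at most $b\|x\|$. The first state of a recovery phase satisfies $\|x\|^2\le\ell^{12}\le Z$. So each addition multiplies $Z$ by at most $1+b^2$, and each activation multiplies $Z_{\rm ref}$ by at most $\chi=q(1+b^2)$.

For large $T$ we have $\chi^{q+1}\le q^{q^3}\le\ell$, and the routine of Lemma 6 is among the first $q$.

Suppose $p<1$, and put $Z_\star=J^{2/p}\ell^{12}$. Let $\tau$ be the first activation of that routine at which $Z_{\rm ref}\ge Z_\star$. The order is cyclic, so $Z_{\rm ref}\le\chi^qZ_\star$ up to and including $\tau$. If $\tau$ never occurs, this bound holds throughout.

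Condition on the history at $\tau$, and write $Z_\tau$ for the value of $Z_{\rm ref}$ then. Let $\Sigma$ be the sum of $\|x\|^p$ over the states added to $Z$ after $\tau$, up to and including the next activation. We count only states within the horizon and within the first $J$ recovery phases, so $\Sigma$ is bounded.

Each counted state either starts a recovery phase or ends a run of the routine of Lemma 6. Such a run begins at the state at $\tau$ or at another counted state. Hence

$$\mathbb E\Sigma\le J\ell^{6p}+\tfrac12\big(Z_\tau^{p/2}+\mathbb E\Sigma\big),\qquad\text{so}\qquad\mathbb E\Sigma\le3Z_\tau^{p/2}.$$

The corresponding increase in $Z$ is at most $\Sigma^{2/p}$. Another activation requires an increase above $(q-1)Z_\tau$. By Markov's inequality, this has probability at most $3(q-1)^{-p/2}$, which tends to zero.

If $p=1$, put $Z_\star=J\ell^{12}$ and run the same argument with $\|x\|^2$ in place of $\|x\|^p$. The increase in $Z$ is then surely at most $3Z_\tau$, so there is no further activation once $q\ge4$.

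In both cases, with probability tending to one, $Z\le q\chi^qZ_\star=\widetilde{\mathcal O}(\Phi)$ throughout these phases. A run from $x$ lasts at most $q$ steps, each with regret at most $b^2\|x\|^2+\widetilde{\mathcal O}(1)$. Since $\|x\|\ge1$ and $qb^2\le\ell$, the total is $\widetilde{\mathcal O}(Z)$. $\square$

On $\mathcal E$ there are at most $J$ recovery phases, by Lemmas 4 and 5. Adding the bounds of Lemmas 5 and 7 gives (6). $\blacksquare$

## Appendix C: Proof of Theorem 2

**Part (i).** Fix one plant with an admissible gain $K$, and let $w_t=e_1$. Let $y(z)$ be the first coordinate of $u-Kx$. Put $c_1=0$. For $t\ge2$, with independent fair signs $\xi_t$, put

$$c_t(z)=\frac{\xi_ty(z)+\max\{|y(z)|-1,0\}}{4\kappa}.$$

These costs satisfy Assumption 2. Clipping $y$ to absolute value at most one can only lower the cost. So the controller's total cost dominates a martingale with mean zero and variance at most $T$.

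The comparator splits $[2,T]$ into $\Gamma$ nearly equal intervals and takes the better of $D^{[1]}=\pm e_1e_1^\top$ on each. Its total cost has mean at most $-c'\sqrt{\Gamma T}$ for a constant $c'>0$, and variance at most $T$. Chebyshev's inequality proves (i) for large $\Gamma$.

In the remaining parts, let $c_t(z)=\|z\|^2/2$ for $t\le\Gamma$. After time $\Gamma$, the cost is zero and the plant is frozen. The comparator pays zero, or $\mathcal O(\Gamma)$ in the variant of Remark 1. It therefore suffices to bound $\max_{t\le\Gamma}\|z_t\|$ from below. For $\Lambda\ge1$, let $\tau$ be the first time at which $\|z_t\|>\Lambda$.

**Parts (iii) and (iv).** Let $\rho=r(p)^p>1$. Take $W$ from Lemma 1 and a unit vector $e$ with $W(e)=1$. Put $k=\lceil\log4/\log\rho\rceil$. At multiples of $k$, let $w_t=\pm e$ with an independent fair sign. At other times let $w_t=0$.

Consider an auxiliary loop in which the input is replaced by zero from time $\tau$ on. Given the history, the input applied at time $t$ has a compactly supported law $\mu_t$. The adversary chooses $\theta_t$, measurably, to maximize $\int W(Ax_t+Bu)\,\mu_t(du)$. Then

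$$\mathbb E\big[W(A_tx_t+B_tu_t)\mid\text{history}\big]\ge\rho W(x_t). \tag{13}$$

In the true loop the adversary uses the same choices until $\tau$. So $\tau$ has the same law in both loops, and we work in the auxiliary one.

For every $y$, subadditivity gives $W(y+e)+W(y-e)\ge\max\{W(2y),W(2e)\}$. Therefore

$$\tfrac12\big(W(y+e)+W(y-e)\big)\ge\tfrac14\big(W(y)+1\big). \tag{14}$$

Let $X_j=x_{jk+1}$. Since $\rho^k\ge4$, inequalities (13) and (14) show that $W(X_j)-j/4$ is a submartingale.

Stop it at $S=\min\{\lceil\tau/k\rceil,\lfloor\Gamma/k\rfloor\}$. The state has norm at most $2\kappa\Lambda$ up to time $\tau$. At most $k$ steps with zero input follow, so $\|X_S\|\le(2\kappa)^{k+1}\Lambda$. Optional stopping gives

$$\lfloor\Gamma/k\rfloor\,\mathbb P(\tau>\Gamma)\le\mathbb ES\le4\,\mathbb EW(X_S)\le4\big((2\kappa)^{k+1}\Lambda\big)^p. \tag{15}$$

For (iii), $k$ is a constant. Taking $\Lambda=c'\Gamma^{1/p}$ with $c'$ small gives $\mathbb P(\tau>\Gamma)\le\delta$.

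For (iv), take $\log\Lambda\ge1$ and $p=1/\log\Lambda$. Since $\log\rho\ge p\log r(0+)$, we have $k=\mathcal O(\log\Lambda)$. The right side of (15) is then bounded by a constant independent of $\Lambda$. Taking $\log\Lambda=c'\Gamma$ with $c'$ small again gives $\mathbb P(\tau>\Gamma)\le\delta$.

If $n=1$, then $W(x)=|x|^p$. The laws on $\Theta$ form a weakly compact convex set, so the minimax theorem applies to (2). It yields a law $\nu$ with

$$\int|Ax+Bu|^p\,d\nu\ge\rho|x|^p\qquad\text{for all }x,u.$$

Plants drawn independently from $\nu$ satisfy (13), and this adversary is oblivious.

**Parts (ii) and (v).** Take $p=1$, $\rho=r(1)\ge1$, and the seminorm $W$ of Lemma 1. It is the support function of a nonzero symmetric compact convex subset $\mathcal D$ of the unit ball. Let $\partial\mathcal D$ be the relative boundary of $\mathcal D$. It is compact, its convex hull is $\mathcal D$, and

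$$c_0:=\min_{\lambda\in\partial\mathcal D}\|\lambda\|>0.$$

Fix a real number $s$ with $1\le s\le\rho$, and let $\lambda\in\partial\mathcal D$. The compact set

$$\{(A^\top\lambda',B^\top\lambda'):\ [A,B]\in\Theta,\ \lambda'\in\partial\mathcal D\}$$

has support function

$$\max_{\theta\in\Theta}W(Ax+Bu)\ge\rho W(x)\ge s\langle\lambda,x\rangle.$$

So its convex hull contains $(s\lambda,0)$. In other words, there is a finitely supported law for $(\theta,\lambda')$ with

$$\mathbb E[A^\top\lambda']=s\lambda,\qquad\mathbb E[B^\top\lambda']=0.$$

Start from any $\lambda_1\in\partial\mathcal D$. Draw $(\theta_t,\lambda_{t+1})$ from the law attached to $\lambda_t$, and put $w_t=\lambda_{t+1}/\|\lambda_{t+1}\|$. This adversary is oblivious. The variable $Y_t=\langle\lambda_t,x_t\rangle$ satisfies $|Y_t|\le\|x_t\|$ and

$$\mathbb E[Y_{t+1}\mid\text{history},\lambda_1,\dots,\lambda_t,u_t]\ge sY_t+c_0. \tag{16}$$

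For (ii), take $s=1$ and stop at $\min\{\tau,\Gamma+1\}$. The state there has norm at most $2\kappa\Lambda$, so

$$c_0\Gamma\,\mathbb P(\tau>\Gamma)\le2\kappa\Lambda.$$

Choose $\Lambda=\delta c_0\Gamma/(2\kappa)$.

For (v), take $s=\rho$. If some $z_t$ with $t\le\Gamma$ is not integrable, the expected regret is infinite. Otherwise (16) gives $\mathbb EY_\Gamma\ge c_0\rho^{\Gamma-2}$. Jensen's inequality then gives $\mathbb E\|x_\Gamma\|^2\ge c_0^2\rho^{2\Gamma-4}$. $\blacksquare$
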